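# On the Tail Shape of Marginal Distributions without Uniformity Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

The tail of a model's loss distribution decides which moments of the loss exist. This distribution is a mixture, over training sets, of conditional loss distributions. Haxholli and Lorenzi (2023) proved that its shape parameter is the largest conditional shape parameter, when the latter is positive. They assume that every sub-mixture lies in a maximum domain of attraction, that the conditional tails obey a uniform bound, and that the conditional shape is continuous.

We show that the first assumption alone suffices, and that it is needed only for sub-mixtures which omit a set of small probability. Under this single hypothesis we determine the marginal shape parameter exactly, whatever its sign. The mixing space is arbitrary, and the conditional distributions need not lie in a domain of attraction.

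We then dispense with the first assumption as well. For conditionals in domains of attraction, we give a necessary and sufficient condition for the marginal and all its bounded reweightings to lie in a domain of attraction. We also derive criteria which cover unbounded locations and scales. Counterexamples show the limits of these results.

## 1 Introduction

Cross validation summarizes a model by an average of losses. The average is informative only if the loss has enough finite moments, and this is a question about tails. Extreme value theory measures a tail by its shape parameter $\xi$. We write $F\in MDA(\xi)$ when affinely normalized maxima of independent samples from $F$ converge to the extreme value law of shape $\xi$.

Each training set $z$ gives a conditional loss distribution $F_z$, with shape $\xi_z$, and the total loss distribution $F$ is their mixture. Haxholli and Lorenzi (2023) proposed to estimate the shape $\xi_F$ by the largest of the estimated $\xi_z$, a method they call cross tail estimation (CTE). Their main theorem supports it by proving that $\xi_F=\sup_z\xi_z$ when the supremum is positive.

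That theorem has three limitations. Its uniform bound excludes conditional distributions whose locations are unbounded above, although variable locations are what motivates CTE. When the supremum is not positive, it gives only $\xi_F\le0$. Finally, it assumes that the marginal and all sub-mixtures have a shape parameter.

In this paper we address all three. The main observation is that, if the marginal is heavier than its conditionals predict, then deleting a suitable set of arbitrarily small probability leaves a distribution with no shape parameter at all. Hence, if the marginal stays in some domain of attraction under small deletions, then
$$
|\xi_F|=\operatorname*{ess\,sup}_z\ |\xi_z|\,\mathbf 1\{F_z\text{ and }F\text{ have the same right endpoint}\}.
$$
No uniformity or continuity is required. For bounded losses, the formula selects the *smallest* shape among the conditionals that reach the endpoint. We go on to give conditions on the conditionals from which membership of a domain of attraction follows.

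Section 2 reviews earlier work and the classical results that we use. Section 3 formulates the problem, and Section 4 contains the results. Proofs are in Appendix A, and examples are in Appendices B and C.

## 2 Related Work and Background

We first state the theorem to be improved and describe related results. We then collect tools from extreme value theory and measure theory.

### 2.1 Tails of Mixtures

Let $Z$ have law $\mu$ on a set $A$. For $\mu(B)>0$, the *sub-mixture* over $B$ is $F_B=\mu(B)^{-1}\int_BF_z\,\mu(dz)$, so that $F=F_A$.

**Theorem 1 (Haxholli and Lorenzi, 2023, Section 4.1).** *Let $A\subset\mathbb R^n$, let $F_z\in MDA(\xi_z)$, and put $\xi_{\max}=\sup_z\xi_z$. Assume that:*

- *(H1) every sub-mixture lies in some maximum domain of attraction;*
- *(H2) the family has stable cross-tail variability;*
- *(H3) $\mu$ has a positive density and $\xi_z$ is continuous in $z$.*

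*Then $\xi_F=\xi_{\max}$ if $\xi_{\max}>0$, and $\xi_F\le0$ otherwise.*

Hypothesis (H1) is the standing assumption of that section. Hypothesis (H2) requires $x^{1/\xi_z}(1-F_z(x))=O(x^\delta)$ for every $\delta>0$, uniformly over $\{\xi_z>0\}$. On $\{\xi_z\le0\}$ we read it as it is used in their proofs, namely as a uniform bound $1-F_z(x)=O(x^{-r})$ for every $r$. None of our theorems uses (H2).

Finite mixtures are classical; see Kang and Serfozo (1999). For scale mixtures of one fixed law, Breiman (1965) and Denisov and Zwart (2007) give exact tail asymptotics under moment conditions. Einmahl and He (2023) estimate the shape of the average distribution of heterogeneous data, taking the tail behaviour of that average as a hypothesis. A maximum formula under uniformity conditions underlies the dimension reduction method of Gardes and Podgorny (2025).

Yang (2025, 2026) shows that exceedances concentrate on the covariate values with the heaviest tails. The second of these papers also shows that, for a constant shape, the excess becomes independent of the covariate. These results assume exact Pareto tails or a uniform second-order expansion. Both phenomena reappear in Theorems 12 and 14, as parts of equivalences and without uniformity.

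### 2.2 Extreme Value Theory

For a distribution function $G$, put $\bar G=1-G$ and $\omega_G=\sup\{x:\bar G(x)>0\}$. For $y\ge0$, let $g_\xi(y)=(1+\xi y)_+^{-1/\xi}$, with $g_0(y)=e^{-y}$. A positive measurable function $R$ belongs to $RV_\rho$ if $R(ts)/R(s)\to t^\rho$ as $s\to\infty$, for every $t>0$.

**Theorem 2 (Gnedenko, Balkema–de Haan, Pickands; see de Haan and Ferreira, 2006, Section 1.2, and Embrechts et al., 1997, Sections 3.3–3.4).**

*(a) $G\in MDA(\xi)$ if and only if, for some positive function $\sigma$,*
$$
\sup_{y\ge0}\left|\frac{\bar G(u+y\sigma(u))}{\bar G(u)}-g_\xi(y)\right|\to0\qquad\text{as }u\uparrow\omega_G .
$$

*(b) For $\xi>0$, this holds if and only if $\omega_G=\infty$ and $\bar G\in RV_{-1/\xi}$. One may take $\sigma(u)=\xi u$.*

*(c) For $\xi<0$, it holds if and only if $\omega_G<\infty$ and $s\mapsto\bar G(\omega_G-1/s)$ is in $RV_{1/\xi}$. One may take $\sigma(u)=|\xi|(\omega_G-u)$.*

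*(d) For $\xi=0$, one may choose $\sigma$ so that the ratio in (a) tends to $e^{-y}$ for every real $y$. Then $\sigma(u)=o(u)$ if $\omega_G=\infty$, and $\sigma(u)=o(\omega_G-u)$ otherwise.*

We call the choices in (b)–(d) *standard* scale functions.

**Proposition 3 (Bingham et al., 1987, Sections 1.3 and 1.5).** *If $R\in RV_\rho$, then $\log R(s)/\log s\to\rho$. If also $\rho>0$, then $\sup_{s_0\le v\le s}R(v)\sim R(s)$ for every sufficiently large $s_0$.*

### 2.3 The Space of Measurable Sets

**Theorem 4 (see Dunford and Schwartz, 1958, Section III.7).** *Let $\mu$ be a probability measure.*

*(a) The measurable sets, modulo null sets, form a complete metric space under the distance $\mu(B\triangle B')$.*

*(b) (Vitali–Hahn–Saks.) If $h_n\in L^1(\mu)$ and $\int_Bh_n\,d\mu\to0$ for every measurable $B$, then $\sup_n\int_B|h_n|\,d\mu\to0$ as $\mu(B)\to0$. In particular, if also $h_n\to0$ in measure, then $\int|h_n|\,d\mu\to0$.*

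The idea of applying Baire's theorem in this space is due to Saks (1933), and we borrow it in Lemma 7.

## 3 Setup and Problem Statement

We begin with a learning problem in which the maximum rule fails. We then fix the general setting and the candidate value of the marginal shape.

### 3.1 Preamble

Consider linear regression through the origin, with one standard Gaussian feature and independent standard Gaussian noise. Fit the slope $\theta$ by least squares on $k$ points. Then $\sqrt k(\hat\theta-\theta)$ has a Student distribution with $k$ degrees of freedom.

Given the training set, the absolute test error is distributed as $|N|\{1+(\hat\theta-\theta)^2\}^{1/2}$, with $N$ standard Gaussian. Every conditional shape is therefore zero. By the lemma of Breiman (1965), the marginal shape is $1/k$. Thus some hypothesis is needed, even when the marginal and all conditionals lie in domains of attraction.

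### 3.2 The General Problem

Let $(A,\mathcal A,\mu)$ be any probability space, and let $F_z$ be distribution functions with $z\mapsto F_z(x)$ measurable. Let $Z\sim\mu$, and let $X$ have distribution $F_z$ given $Z=z$. Write $\omega=\omega_F$ and $\omega_z=\omega_{F_z}$, so that $\omega_z\le\omega$ almost everywhere. We call the conditionals *regular* if almost every $F_z$ lies in some $MDA(\xi_z)$.

To treat finite and infinite endpoints together, define for $s\ge1$
$$
x(s)=\begin{cases}s,&\omega=\infty,\\ \omega-1/s,&\omega<\infty,\end{cases}
\qquad S_z(s)=\bar F_z(x(s)),\qquad T_B(s)=\int_BS_z(s)\,\mu(dz).
$$
We write $T=T_A$, which is strictly positive. For $S:[1,\infty)\to[0,1]$, let
$$
\lambda(S)=\liminf_{s\to\infty}\frac{-\log S(s)}{\log s}\in[0,\infty].
$$
We say that $S$ *has an order* if this lower limit is a limit. Finally, put
$$
\alpha_z=\lambda(S_z),\qquad \alpha_B=\operatorname*{ess\,inf}_{z\in B}\alpha_z,\qquad\alpha=\alpha_A,\qquad
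\xi^*=\begin{cases}1/\alpha,&\omega=\infty,\\-1/\alpha,&\omega<\infty.\end{cases}
$$
We use the conventions $1/\infty=0$, $1/0=\infty$, and $t^{-\infty}=0$ for $t>1$.

When $\omega=\infty$, the number $\alpha_z$ is the supremum of the orders of the finite moments of $X_+$ given $Z=z$. It is defined whether or not $F_z$ has a shape parameter. Our problem is to decide when $F\in MDA(\xi^*)$.

## 4 Theoretical Results

The first subsection leads to Theorem 9, which strengthens Theorem 1. The second replaces (H1) by conditions on the conditionals. The third gives two consequences for applications. All proofs are in Appendix A.

### 4.1 Tails of marginal distributions

A distribution in a domain of attraction has an order. This is known; see Cadena and Kratz (2014), who also relate orders to moments. We need the following form.

**Lemma 5.** *Let $G\in MDA(\xi)$ with $\omega_G\le\omega$, and let $S(s)=\bar G(x(s))$. Put $a=1/|\xi|$ if $\omega_G=\omega$, and $a=\infty$ otherwise. Then $S$ has order $a$. Moreover, for all $t>1$ and $\eta>0$, we have $|S(ts)-t^{-a}S(s)|\le\eta S(s)$ for all large $s$.*

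Mixing cannot make a tail lighter. To quantify this, let $K_r(z)=\sup_{s\ge1}s^rS_z(s)$ for $r>0$.

**Lemma 6.** *Let $\mu(B)>0$.*

*(a) If $r<\lambda(T_B)$, then $\int_BK_r\,d\mu<\infty$. If $\int_BK_r\,d\mu<\infty$, then $r\le\lambda(T_B)$.*

*(b) $\lambda(T_B)\le\alpha_B$.*

*(c) If the conditionals are regular and $\beta>\alpha$, then $s^\beta T(s)\to\infty$.*

The inequality in (b) can be strict, as in Section 3.1. When it is, a generic sub-mixture has no shape parameter.

**Lemma 7.** *Suppose that $\mu(C)>0$ and $\lambda(T_C)<\alpha_C$. Then the space of measurable subsets of $C$ contains a dense $G_\delta$ family of sets $B$ such that $\mu(B)>0$ and $F_B$ lies in no maximum domain of attraction.*

A dense family meets every neighbourhood of $A$. This suggests the following weakening of (H1).

**Definition 8.** The mixture is *stable under trimming* if there is $\epsilon\in(0,1)$ such that $F_B$ lies in some maximum domain of attraction whenever $\mu(B)>1-\epsilon$.

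The definition imposes no relation between the shapes of the different $F_B$, and no uniformity in $B$ or $z$.

**Theorem 9.** *If the mixture is stable under trimming, then $\alpha>0$ and $\xi_F=\xi^*$. In particular, if the conditionals are also regular, then*
$$
\xi_F=\begin{cases}
\operatorname*{ess\,sup}_z\ \max(\xi_z,0),&\omega=\infty,\\[3pt]
\operatorname*{ess\,inf}_z\ \xi_z\mathbf 1\{\omega_z=\omega\},&\omega<\infty.
\end{cases}\tag{1}
$$

Theorem 1 is a special case. Hypothesis (H1) implies stability under trimming, and (H2) is not needed. Hypothesis (H3) serves only to turn the essential supremum into a supremum: as in the original proof, $\xi_z$ is continuous and nonempty open sets have positive probability.

The improvement is strict. Examples 5 and 6 are stable under trimming, yet violate (H2) and (H1) respectively. In Example 7, formula (1) gives a negative shape different from $\xi_{\max}$. On the other hand, Example 2 shows that it is not enough to test Definition 8 on finite unions of intervals.

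If only $F$ itself is known to have a shape parameter, Lemma 6 gives an exact substitute for (H2).

**Corollary 10.** *Suppose that $F\in MDA(\xi_F)$. Then $\xi_F=\xi^*$ if and only if $K_r$ is integrable for every $r\in(0,\alpha)$.*

For comparison, when $\omega=\infty$, (H2) makes these functions essentially bounded.

### 4.2 Existence of the marginal shape parameter

Hypothesis (H1) cannot simply be deleted from Theorem 1. In Example 1, (H2) and (H3) hold but $F$ lies in no domain of attraction.

We look for the condition under which $F$ has a shape parameter regardless of bounded changes in the mixing density. A *weight* is a measurable function $w$ on $A$ with $0<\inf w\le\sup w<\infty$, and we put $F^w=\int wF_z\,d\mu\big/\int w\,d\mu$. Given $\xi\in\mathbb R$ and a positive function $\sigma$, define for $u<\omega$
$$
h_u^y(z)=\frac{\bar F_z(u+y\sigma(u))-g_\xi(y)\bar F_z(u)}{\bar F(u)},\qquad
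\Delta_u(z)=\sup_{y\ge0}|h^y_u(z)|.\tag{2}
$$
Thus $\int\Delta_u\,d\mu$ is the mean, given $X>u$, of the Kolmogorov distance between the excess law of $F_Z$ and one common generalized Pareto law.

When $F$ has a shape parameter and the conditionals are regular, $\Delta_u$ always tends to zero in measure. We prove this in a slightly more general form.

**Lemma 11.** *Let $F\in MDA(\xi)$ have standard scale function $\sigma$. Let $(G_z)$ be a measurable family of distribution functions over a probability space $(A',\mu')$, almost all in domains of attraction. Suppose that $\int\bar G_z\,d\mu'\le c_0\bar F$ for a constant $c_0$. Define $\Delta_u$ by (2), with $G_z$ in place of $F_z$. Then $\Delta_u\to0$ in $\mu'$-measure as $u\uparrow\omega$.*

Convergence in mean is the condition we seek, in all three domains.

**Theorem 12.** *For regular conditionals, the following are equivalent.*

*(i) For every weight $w$ with values in $\{1,2\}$, $F^w$ lies in some maximum domain of attraction.*

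*(ii) For some $\xi$ and $\sigma$, $\int\Delta_u\,d\mu\to0$ as $u\uparrow\omega$.*

*(iii) For some $\xi$, $F^w\in MDA(\xi)$ for every weight $w$.*

*In that case $\xi=\xi_F$ in both (ii) and (iii), and $\sigma$ may be taken standard. Stability under trimming implies (i)–(iii), with $\xi=\xi^*$.*

Conditions (i)–(iii) alone do not force $\xi=\xi^*$; see Example 3. For $\xi^*\ne0$, we now give a condition which yields both the existence and the value of the shape. It compares each conditional only with its own limit. For $t>1$ and $\eta>0$, put
$$
D_{t,\eta}(s)=\{z:|S_z(ts)-t^{-\alpha_z}S_z(s)|>\eta S_z(s)\},\qquad
b_{t,\eta}(s)=\int_{D_{t,\eta}(s)}S_z(s)\,\mu(dz).
$$
For regular conditionals, Lemma 5 shows that almost every $z$ eventually leaves $D_{t,\eta}(s)$. So $b_{t,\eta}(s)$ is the probability of an exceedance produced by a conditional that has not yet reached its limiting behaviour.

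**Definition 13.** The mixture has *negligible pre-tail mass* if, for all $t>1$, $\eta>0$ and $\beta>\alpha$,
$$
\sup_{1\le v\le s}(v/s)^\beta\,b_{t,\eta}(v)=o(T(s))\qquad\text{as }s\to\infty.\tag{3}
$$

**Theorem 14.** *Let the conditionals be regular, with $0<\alpha<\infty$. The mixture has negligible pre-tail mass if and only if both of the following hold:*

*(a) $F^w\in MDA(\xi^*)$ for every weight $w$;*

*(b) $\mathbb P(\alpha_Z\ge a\mid X>u)\to0$ as $u\uparrow\omega$, for every $a>\alpha$.*

*Moreover, (H1) implies negligible pre-tail mass.*

Thus, when $\xi_{\max}>0$, condition (3) is weaker than the hypotheses of Theorem 1, and it proves the existence of $\xi_F$ that was assumed there. It also characterizes (H1) for heavy tails.

**Corollary 15.** *Let the conditionals be regular, with $\xi_z>0$ almost everywhere. Then (H1) holds if and only if $\xi_z$ is essentially bounded and every sub-mixture has negligible pre-tail mass.*

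### 4.3 Useful propositions for applications

Condition (3) can often be checked from the probability of $D_{t,\eta}(s)$ alone. The first condition below plays the role of Breiman's moment condition, with no product structure and with varying shapes.

**Proposition 16.** *Let the conditionals be regular, with $0<\alpha<\infty$. Suppose that, for each $t>1$ and $\eta>0$, one of the following holds:*

- *$\mu(D_{t,\eta}(s))=O(s^{-p})$ for some $p>\alpha$;*
- *$\mu(D_{t,\eta}(s))=o(R(s))$ for some $R\in RV_{-\alpha}$ with $R\le T$ eventually.*

*Then the mixture has negligible pre-tail mass, and $F\in MDA(\xi^*)$.*

By Example 4, one can neither allow $p=\alpha$ nor replace $o$ by $O$.

Next, consider CTE with fresh test samples. Draw $Z_1,Z_2,\dots$ independently from $\mu$. Let $\hat\xi_{i,n}$ be the Pickands estimator computed from $n$ independent draws from $F_{Z_i}$, with intermediate sequence $k_n\to\infty$, $k_n/n\to0$. Set it to zero when it is undefined.

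**Proposition 17.** *Suppose that the conditionals are regular and the mixture is stable under trimming. There is a sequence $M_n\to\infty$, depending on the mixture, such that whenever $m_n\to\infty$ and $m_n\le M_n$,*
$$
\max_{i\le m_n}(\hat\xi_{i,n})_+\to(\xi_F)_+\quad\text{in probability.}
$$

## 5 Conclusion

The maximum rule behind cross tail estimation needs neither uniform tail bounds nor continuity. It holds as soon as the marginal keeps a shape parameter under small deletions, and it extends to the exact formula (1) for shapes of either sign. For regular conditionals, the existence of a marginal shape under all bounded reweightings is equivalent to a common generalized Pareto approximation of the conditional excesses, in mean.

Some limitations remain. A mixture of bounded distributions with continuously varying endpoints need not be stable under trimming, as the sub-mixture in Example 6 shows. Theorem 14 does not cover $\xi^*=0$, where our criterion is Theorem 12. Proposition 17 gives no rate of convergence.

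## Appendix A: Proofs

By right-continuity, $K_r$, $\alpha_z$ and $\Delta_u$ can be computed along rational arguments, so they are measurable. We use three elementary facts.

**(A1)** For $S:[1,\infty)\to[0,1]$ and $r>0$,
$$
r<\lambda(S)\ \Longrightarrow\ \sup_{s\ge1}s^rS(s)<\infty\ \Longrightarrow\ r\le\lambda(S).
$$
This follows from the definition of $\lambda$.

**(A2)** If $\int|h_u^y|\,d\mu\to0$ for every $y>0$ with $g_\xi(y)>0$, then $\int\Delta_u\,d\mu\to0$.

This is Pólya's grid argument. Given $\eta>0$, choose $0=y_0<\dots<y_k$ with $g_\xi(y_{j-1})-g_\xi(y_j)\le\eta$ and $0<g_\xi(y_k)\le\eta$. Since $\bar F_z$ and $g_\xi$ are non-increasing and $h_u^0=0$,
$$
\Delta_u(z)\le\sum_{j=1}^k|h_u^{y_j}(z)|+\eta\,\bar F_z(u)/\bar F(u).
$$
Integration gives $\limsup\int\Delta_u\,d\mu\le\eta$.

**(A3)** If $0\le b\le1$, $b=o(R)$, $R\in RV_{-\alpha}$ and $\beta>\alpha>0$, then $\sup_{1\le v\le s}(v/s)^\beta b(v)=o(R(s))$.

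Indeed, given $\eta>0$, take $s_0$ large with $b\le\eta R$ on $[s_0,\infty)$. By Proposition 3,
$$
\sup_{1\le v\le s}v^\beta b(v)\le s_0^\beta+\eta\sup_{s_0\le v\le s}v^\beta R(v)=(\eta+o(1))\,s^\beta R(s).
$$

### Proof of Lemma 5

If $\omega_G<\omega$, then $S$ vanishes eventually and both claims hold. If $\omega_G=\omega$ and $\xi\ne0$, then $S\in RV_{-1/|\xi|}$ by Theorem 2(b,c), and Proposition 3 applies.

Let $\omega_G=\omega$ and $\xi=0$, and put $u=x(s)$. The difference $x(ts)-x(s)$ equals $(t-1)u$ if $\omega=\infty$, and $(1-1/t)(\omega-u)$ otherwise. By Theorem 2(d), it eventually exceeds $y\sigma(u)$, for each fixed $y$. Hence $S(ts)/S(s)\to0$. Taking $t=2$ gives $S(2^j)=O(2^{-jr})$ for every $r$. By monotonicity, $S$ has order $\infty$. ∎

### Proof of Lemma 6

(a) Monotonicity gives $K_r(z)\le2^r\sum_{j\ge0}2^{jr}S_z(2^j)$, and so
$$
\int_BK_r\,d\mu\le2^r\sum_{j\ge0}2^{jr}T_B(2^j).
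$$
If $r<\lambda(T_B)$, the series converges by (A1), applied with an exponent between $r$ and $\lambda(T_B)$. The second claim follows from $s^rT_B(s)\le\int_BK_r\,d\mu$ and (A1).

(b) If $0<r<\lambda(T_B)$, then $K_r<\infty$ almost everywhere on $B$, by (a). Hence $\alpha_B\ge r$ by (A1).

(c) The set $\{\alpha_z<\beta\}$ has positive measure. Almost everywhere on it, $S_z$ has order $\alpha_z$ by Lemma 5, so $s^\beta S_z(s)\to\infty$. Apply Fatou's lemma along any sequence $s_n\to\infty$. ∎

### Proof of Lemma 7

Choose $\lambda(T_C)<r_1<r_2<r_3<\alpha_C$, and let $E_m=\{z\in C:K_{r_3}(z)\le m\}$. By (A1), $K_{r_3}$ is finite almost everywhere on $C$. Therefore
$$
\mu(C\setminus E_m)\to0,\qquad T_{E_m}(s)\le ms^{-r_3}.\tag{4}
$$
For $n\ge1$, define
$$
\mathcal U_n=\{B\subset C:T_B(s)>s^{-r_1}\text{ for some }s>n\},
$$
$$
\mathcal V_n=\{B\subset C:T_B(s)<s^{-r_2}\text{ for some }s>n\}.
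$$
These families are open, because $|T_B(s)-T_{B'}(s)|\le\mu(B\triangle B')$.

To see that they are dense, fix $B\subset C$. By (4), both $B\cap E_m$ and $B\cup(C\setminus E_m)$ tend to $B$ as $m\to\infty$. The first set lies in $\mathcal V_n$, since $T_{B\cap E_m}(s)\le ms^{-r_3}$. For the second,
$$
s^{r_1}T_{B\cup(C\setminus E_m)}(s)\ge s^{r_1}T_C(s)-m .
$$
The right side is unbounded as $s\to\infty$, by (A1) and $r_1>\lambda(T_C)$. So the second set lies in $\mathcal U_n$.

By Theorem 4(a) and Baire's theorem, $\bigcap_n(\mathcal U_n\cap\mathcal V_n)$ is a dense $G_\delta$. Each of its members $B$ has $\mu(B)>0$ and
$$
\liminf_{s\to\infty}\frac{-\log T_B(s)}{\log s}\le r_1<r_2\le\limsup_{s\to\infty}\frac{-\log T_B(s)}{\log s}.
$$
Thus $\bar F_B(x(s))=T_B(s)/\mu(B)$ has no order. The endpoint of $F_B$ is at most $\omega$, so Lemma 5 excludes every domain of attraction. ∎

### Proof of Theorem 9

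Taking $B=A$ in Definition 8 shows that $F\in MDA(\xi_F)$ for some real $\xi_F$. The sets with $\mu(B)>1-\epsilon$ form an open ball around $A$, and each gives a sub-mixture in a domain of attraction. Lemma 7 with $C=A$ therefore excludes $\lambda(T)<\alpha$. By Lemma 6(b), $\lambda(T)=\alpha$.

Lemma 5 gives $\lambda(T)=1/|\xi_F|$. Hence $\alpha>0$ and $|\xi_F|=1/\alpha$. By Theorem 2(b,c), $\xi_F\ge0$ if $\omega=\infty$, and $\xi_F\le0$ if $\omega<\infty$. So $\xi_F=\xi^*$.

For regular conditionals, Lemma 5 gives $1/\alpha_z=|\xi_z|\mathbf 1\{\omega_z=\omega\}$ almost everywhere. By Theorem 2(b,c), this equals $\max(\xi_z,0)$ if $\omega=\infty$, and $-\xi_z\mathbf 1\{\omega_z=\omega\}$ if $\omega<\infty$. This proves (1). ∎

### Proof of Corollary 10

As in the previous proof, $\xi_F=\xi^*$ if and only if $\lambda(T)=\alpha$. By Lemma 6(a,b), this is equivalent to the integrability of $K_r$ for all $r\in(0,\alpha)$. ∎

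### Proof of Lemma 11

Fix a sequence $u_n<\omega$ tending to $\omega$, and put $\rho_u(z)=\bar G_z(u)/\bar F(u)$. For every $u<\omega$ and $M>0$,
$$
\Delta_u\le\rho_u,\qquad\mu'(\rho_u>M)\le c_0/M.\tag{5}
$$
Almost every $G_z$ has endpoint at most $\omega$, so $\bar G_z(x(s))$ has an order $a_z$ by Lemma 5. The function $T$ has order $a=1/|\xi|$. If $a_z<a$, then $\rho_{u_n}(z)\to\infty$. Since $\int\rho_{u_n}d\mu'\le c_0$, Fatou's lemma shows that $a_z\ge a$ almost everywhere.

*Case $\xi\neq0$.* If $a_z>a$, then $\rho_{u_n}(z)\to0$. If $a_z=a$, then $G_z$ has endpoint $\omega$ and shape $\xi$, by Lemma 5 and Theorem 2(b,c). Its standard scale function is then $\sigma$, so $\Delta_{u_n}(z)=o(\rho_{u_n}(z))$. In both cases $\Delta_{u_n}/(1+\rho_{u_n})\to0$. Together with (5), this gives convergence in measure.

*Case $\xi=0$.* Now $a_z=\infty$ almost everywhere. So either $G_z$ has endpoint below $\omega$, and $\Delta_{u_n}(z)=0$ eventually, or $G_z\in MDA(0)$ with endpoint $\omega$.

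Fix $\eta,M>0$. Choose $\delta\in(0,1)$ so that
$$
|c-1|\le\delta\ \Longrightarrow\ \sup_{y\ge0}|e^{-cy}-e^{-y}|\le\frac{\eta}{2M},
$$
and then $y_0>0$ so that $Me^{-\delta y_0}<\eta$. Put $u_n^\pm=u_n\pm y_0\sigma(u_n)$. By Theorem 2(d), $\bar F(u_n^\pm)\sim e^{\mp y_0}\bar F(u_n)$. In particular, $u_n^\pm<\omega$ eventually. We claim that, for almost every $z$ and all large $n$ depending on $z$,
$$
\max\{\rho_{u_n}(z),\rho_{u_n^+}(z),\rho_{u_n^-}(z)\}\le M\ \Longrightarrow\ \Delta_{u_n}(z)\le\eta.\tag{6}
$$
We may assume that $G_z\in MDA(0)$ with endpoint $\omega$. Let $\sigma_z$ be a standard scale function for it, and put $c_n=\sigma(u_n)/\sigma_z(u_n)$. Suppose that the left side of (6) holds. There are three possibilities.

1. If $|c_n-1|\le\delta$, Theorem 2(a) for $G_z$ gives $\Delta_{u_n}(z)\le M\{\eta/(2M)+o(1)\}$.

2. If $c_n<1-\delta$, then
$$
\bar G_z(u_n^+)\ge\bar G_z\big(u_n+(1-\delta)y_0\sigma_z(u_n)\big)\sim e^{-(1-\delta)y_0}\bar G_z(u_n).
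$$
Hence $\rho_{u_n^+}(z)\ge(1+o(1))e^{\delta y_0}\rho_{u_n}(z)$.

3. If $c_n>1+\delta$, then
$$
\bar G_z(u_n^-)\ge\bar G_z\big(u_n-(1+\delta)y_0\sigma_z(u_n)\big)\sim e^{(1+\delta)y_0}\bar G_z(u_n).
$$
Hence $\rho_{u_n^-}(z)\ge(1+o(1))e^{\delta y_0}\rho_{u_n}(z)$.

In the last two cases, $\Delta_{u_n}(z)\le\rho_{u_n}(z)\le(1+o(1))Me^{-\delta y_0}$. This proves (6).

By bounded convergence, the measure of the set where (6) fails tends to zero. With (5), we obtain $\limsup_n\mu'(\Delta_{u_n}>\eta)\le3c_0/M$. Let $M\to\infty$. ∎

### Proof of Theorem 12

Assume (ii), and let $w$ be a weight. Then $F^w$ has endpoint $\omega$, and
$$
\sup_{y\ge0}\left|\frac{\bar F^w(u+y\sigma(u))}{\bar F^w(u)}-g_\xi(y)\right|\le\frac{\sup w}{\inf w}\int\Delta_u\,d\mu\to0 .
$$
Theorem 2(a) gives (iii) with the same $\xi$. Taking $w=1$ shows that $\xi=\xi_F$. Clearly (iii) implies (i).

Now assume either (i) or stability under trimming. In both cases $F\in MDA(\xi)$ for some $\xi$. Let $\sigma$ be standard for $F$, and fix $y>0$. By Theorem 2(a), $\int_Ah_u^y\,d\mu\to0$. We claim that, for some $\epsilon>0$,
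$$
\int_Ch_u^y\,d\mu\to0\qquad\text{whenever }\mu(C)<\epsilon.\tag{7}
$$
Under (i), take $w=1+\mathbf 1_C$. Since $\bar F^w\le2\bar F$, Lemma 11 applies to the family whose only member is $F^w$. It gives $\int wh_u^y\,d\mu\to0$, and (7) follows by subtraction. Under stability, take $\epsilon$ from Definition 8 and argue in the same way with $F_{A\setminus C}$, whose tail is at most $\bar F/(1-\epsilon)$.

Take any sequence $u_n<\omega$ tending to $\omega$. By Lemma 11 applied to $(F_z)$, we have $h_{u_n}^y\to0$ in measure. Pass to a subsequence that converges almost everywhere. By Egorov's theorem, it converges uniformly outside a set $C_0$ with $\mu(C_0)<\epsilon$.

For any measurable $B$, the integral of $h^y_{u_n}$ over $B\setminus C_0$ tends to zero by uniform convergence. The integral over $B\cap C_0$ tends to zero by (7). Theorem 4(b) now gives $\int|h_{u_n}^y|\,d\mu\to0$ along the subsequence.

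The original sequence was arbitrary, so $\int|h_u^y|\,d\mu\to0$. By (A2), (ii) holds with the standard $\sigma$. Under stability, Theorem 9 gives $\xi=\xi^*$. ∎

### Proof of Theorem 14

Take $\xi=\xi^*$ in (2). Let $\sigma(u)=\xi^*u$ if $\omega=\infty$, and $\sigma(u)=|\xi^*|(\omega-u)$ otherwise. The equation $t^{-\alpha}=g_{\xi^*}(y)$ is a bijection between the values $t>1$ and the values $y>0$ with $g_{\xi^*}(y)>0$. For $u=x(s)$, it gives $u+y\sigma(u)=x(ts)$. By (A2) and Theorem 12, statement (a) is therefore equivalent to
$$
I_t(s):=\int|S_z(ts)-t^{-\alpha}S_z(s)|\,\mu(dz)=o(T(s))\quad\text{for every }t>1.\tag{8}
$$
Write $C_a=\{z:\alpha_z\ge a\}$. Statement (b) says that $T_{C_a}=o(T)$ for every $a>\alpha$.

*Condition (3) implies (b).* Choose $\alpha<\beta<\gamma<a$, and put $\eta=2^{-\gamma}-2^{-a}$. For $z\in C_a\setminus D_{2,\eta}(v)$ we have $S_z(2v)\le2^{-\gamma}S_z(v)$, and for all $z$ we have $S_z(2v)\le S_z(v)$. Hence
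$$
T_{C_a}(2v)\le2^{-\gamma}T_{C_a}(v)+b_{2,\eta}(v),\qquad v\ge1.
$$
Iterating $J=\lfloor\log_2s\rfloor$ times gives
$$
\begin{aligned}
T_{C_a}(s)&\le2^{-\gamma J}+\sum_{j=1}^J2^{-\gamma(j-1)}b_{2,\eta}(s2^{-j})\\
&\le2^\gamma s^{-\gamma}+2^\gamma\Big(\sum_{j\ge1}2^{-(\gamma-\beta)j}\Big)\sup_{1\le v\le s}(v/s)^\beta b_{2,\eta}(v).
\end{aligned}
$$
The first term is $o(T(s))$ by Lemma 6(c), and the second by (3).

*Condition (3) implies (a).* The integrand in (8) never exceeds $S_z(s)$. Almost everywhere outside $D_{t,\eta}(s)\cup C_a$, it is at most $(\eta+t^{-\alpha}-t^{-a})S_z(s)$. Thus
$$
I_t(s)\le b_{t,\eta}(s)+T_{C_a}(s)+(\eta+t^{-\alpha}-t^{-a})T(s).
$$
The first term is $o(T(s))$ by (3) with $v=s$, and the second by (b). Letting $\eta\downarrow0$ and $a\downarrow\alpha$ proves (8).

*Statements (a) and (b) imply (3).* Given $t$ and $\eta$, choose $a>\alpha$ with $t^{-\alpha}-t^{-a}\le\eta/2$. Almost everywhere on $D_{t,\eta}(s)\setminus C_a$, the integrand in (8) is at least $\eta S_z(s)/2$. Hence
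$$
b_{t,\eta}(s)\le T_{C_a}(s)+\frac2\eta I_t(s)=o(T(s)).
$$
By (a), $T\in RV_{-\alpha}$. Now (A3) with $R=T$ gives (3).

*Hypothesis (H1) implies (a) and (b).* Statement (a) follows from the last assertion of Theorem 12. For (b), we may assume $\mu(C_a)>0$. By (H1) and Lemma 7, $\lambda(T_{C_a})\ge\alpha_{C_a}\ge a$. For $\alpha<\beta<a$, (A1) and Lemma 6(c) give $T_{C_a}(s)=O(s^{-\beta})=o(T(s))$. ∎

### Proof of Corollary 15

Every sub-mixture has infinite endpoint and satisfies $\alpha\le\alpha_B<\infty$. Also, $\xi_z$ is essentially bounded exactly when $\alpha>0$.

If (H1) holds, then $\alpha>0$ by Theorem 9. Each sub-mixture inherits (H1), so it has negligible pre-tail mass by Theorem 14. Conversely, if $\alpha>0$ and each sub-mixture has negligible pre-tail mass, Theorem 14 gives $F_B\in MDA(1/\alpha_B)$ for every $B$ of positive measure. ∎

### Proof of Proposition 16

We have $b_{t,\eta}(s)\le\mu(D_{t,\eta}(s))$. Under the first condition, the left side of (3) is $O(s^{-\min(\beta,p)})$, which is $o(T(s))$ by Lemma 6(c). Under the second, it is $o(R(s))$ by (A3), and hence $o(T(s))$. Theorem 14 completes the proof. ∎

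### Proof of Proposition 17

The Pickands estimator is weakly consistent in every domain of attraction when $k_n\to\infty$ and $k_n/n\to0$ (de Haan and Ferreira, 2006, Section 3.3). Conditioning on $Z_1$ and using bounded convergence,
$$
e_n:=\mathbb E\min\{1,|(\hat\xi_{1,n})_+-(\xi_{Z_1})_+|\}\to0 .
$$
Put $M_n=(e_n+1/n)^{-1/2}$. For $m_n\le M_n$,
$$
\mathbb E\min\Big\{1,\max_{i\le m_n}|(\hat\xi_{i,n})_+-(\xi_{Z_i})_+|\Big\}\le m_ne_n\to0 .
$$
Finally, $\max_{i\le m_n}(\xi_{Z_i})_+$ tends almost surely to $\operatorname{ess\,sup}_z(\xi_z)_+$. By (1) this equals $(\xi_F)_+$, both being zero if $\omega<\infty$. ∎

## Appendix B: Examples where the conditions do not hold

**Example 1: (H2) and (H3) do not give a marginal shape.** Let $Z$ be uniform on $(0,1]$, and put $x_n=\exp(4^n)$. For $z\in(2^{-n},2^{1-n}]$, define
$$
\bar F_z(x)=\begin{cases}1/x,&1\le x<x_n,\\ 1/(x\log x),&x\ge x_n.\end{cases}
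$$
Then $\xi_z=1$ and $x\bar F_z(x)\le1$, so (H2) and (H3) hold. The function $T$ has order $1$, so by Lemma 5 the only possible domain for $F$ is $MDA(1)$. However,
$$
x_n\bar F(x_n-)=2^{1-n}+O(4^{-n}),\qquad x_n\bar F(x_n)=2^{-n}+O(4^{-n}).
$$
A monotone regularly varying tail satisfies $\bar F(x-)/\bar F(x)\to1$. Hence $F$ lies in no domain of attraction.

**Example 2: intervals do not suffice in Definition 8.** We use the family of Example 1 in Haxholli and Lorenzi (2023): $Z$ is uniform on $(0,1)$ and $\bar F_z(x)=e^{-zx}$. If $B$ is a finite union of nondegenerate intervals with infimum $a$, then $T_B(s)\sim e^{-as}/s$. So $F_B\in MDA(0)$ if $a>0$, and $F_B\in MDA(1)$ if $a=0$. Nevertheless, $\xi_F=1$ and $\xi^*=0$.

**Example 3: reweighting cannot replace trimming in Theorem 9.** Let $\mathbb P(Z>z)=1/\log z$ for $z\ge e$, and let $\bar F_z(x)=x^{-1}\min(1,z/x)$ for $x\ge1$. Then $\xi_z=\xi^*=1/2$, and $\bar F(u)\ge1/(u\log u)$ for $u\ge e$.

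Take $\xi=1$ and $\sigma(u)=u$ in (2). Then $h_u^y(z)=0$ for $z\ge(1+y)u$, and therefore
$$
\int|h_u^y|\,d\mu\le\frac{\mathbb E[Z\mathbf 1\{Z<(1+y)u\}]}{u^2\bar F(u)}=O(1/\log u).
$$
By (A2) and Theorem 12, every $F^w$ lies in $MDA(1)$.

**Example 4: the rates in Proposition 16 are sharp.** Let $X=Z+Y$ with independent terms, where $\mathbb P(Z=2^n)=2^{-n}$ for $n\ge1$ and $\mathbb P(Y>y)=1/y$ for $y\ge1$. Then $\alpha=1$ and $1/s\le T(s)=O(1/s)$. Inclusion (9) below gives $\mu(D_{t,\eta}(s))=O(1/s)$.

On the other hand, $\bar F(2^n)\le4\cdot2^{-n}$ and $\mathbb P(2^n<X\le2^n+2)\ge2^{-n-1}$. Hence $\bar F(2^n+2)/\bar F(2^n)\le7/8$, and $\bar F$ is not regularly varying. Since $T$ has order $1$, $F$ lies in no domain of attraction.

## Appendix C: Examples where the conditions hold

**Example 5: unbounded locations and scales.** Let
$$
X=\ell(Z)+c(Z)\,U^{-\xi_Z},
$$
where $U$ is uniform on $(0,1)$ and independent of $Z$. Assume that $c>0$, that $\xi_z>0$ is measurable and essentially bounded, and that $\mathbb E(|\ell(Z)|+c(Z))^p<\infty$ for some $p>\alpha$.

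If $|\ell(z)|+c(z)\le\theta s$ with $\theta<1$, then
$$
\frac{S_z(ts)}{S_z(s)}=\tau^{-\alpha_z},\qquad\tau=\frac{ts-\ell(z)}{s-\ell(z)},\qquad|\tau-t|\le\frac{(t-1)\theta}{1-\theta}.
$$
Moreover, $\sup_{a>0}|\tau^{-a}-t^{-a}|\to0$ as $\tau\to t>1$. So, for a small $\theta=\theta(t,\eta)$,
$$
D_{t,\eta}(s)\subset\{z:|\ell(z)|+c(z)>\theta s\}.\tag{9}
$$
Markov's inequality and Proposition 16 give $F\in MDA(\operatorname{ess\,sup}_z\xi_z)$.

The same argument applies to every $B$ with $\mu(B)>1-\mu(\alpha_z<p)$, since then $\alpha_B<p$. Hence the mixture is stable under trimming. If $\ell(Z)$ is unbounded above, for instance Gaussian, then (H2) fails, because $K_r(z)\ge\ell(z)^r$ whenever $\ell(z)\ge1$.

**Example 6: generalized Pareto conditionals of both signs.** Let $Z$ be uniform on $(-1,1)$, and let $\bar F_z=g_z$, so that $\xi_z=z$. Given $t$ and $\eta$, choose $\delta\in(0,1)$ with $t^{-1/\delta}<\eta$.

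For $z\ge\delta$, the ratio $S_z(ts)/S_z(s)$ tends to $t^{-1/z}$ uniformly. For $z<\delta$, comparing the hazard rates $1/(1+zx)$ gives
$$
S_z(ts)\le S_z(s)\,g_\delta(ts)/g_\delta(s)\le\eta S_z(s)
$$
for all large $s$, uniformly in $z$; also $t^{-\alpha_z}\le\eta$. Hence $D_{t,\eta}(s)$ is eventually empty. Every $B$ with $\mu(B)>1/2$ gives an infinite endpoint and $1\le\alpha_B<\infty$. By Proposition 16, the mixture is stable under trimming, and $\xi_F=1$.

Yet (H1) fails. Let $C=(-1,-1/2)$. The endpoint of $F_C$ is $2$, and each of its conditionals has a smaller endpoint. If $F_C$ were stable under trimming, as (H1) would imply, then (1) and Lemma 5 would give $\bar F_C(2-h)=o(h^3)$. But for $0<h<1$ and $z\in C$ with $|z|<1/2+h/8$, we have $\bar F_z(2-h)\ge(h/4)^2$. Thus $\bar F_C(2-h)\ge h^3/64$, a contradiction.

**Example 7: a negative shape.** Let $Z$ be uniform on $(1,2)$, and let $\bar F_z(x)=(1-x)^z$ on $[0,1]$. Then $S_z(s)=s^{-z}$ and every $D_{t,\eta}(s)$ is empty. Proposition 16 applies to every sub-mixture, so (H1) holds. Here $\xi_z=-1/z$ and $\xi_{\max}=-1/2$, while (1) gives $\xi_F=-1$.
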